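# Convergence and budget allocation of an adaptive design for multilevel computer experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilevel emulator approximates an expensive simulator by a sum of Gaussian process (GP) interpolants, one for each difference between consecutive fidelities. A limited budget must then be divided among the levels. The MLASCE algorithm of Ehara and Guillas gives each new run to the level whose previous run most increased the squared norm of its interpolant. We ask what allocation this rule produces, and whether the emulator converges.

For Matérn increments in dimension $d$, quasi-uniform designs and hyperparameters estimated in a compact set, there is a sharp threshold. The emulator converges almost surely if no smoothness parameter is overstated by more than $d$. Otherwise, almost surely, one level takes all but finitely many runs and convergence fails. We also find the orders of the numbers of runs and of the error. With correctly specified smoothness above $d/2$, the mean squared error at budget $T$ is of exact order $1/T$, however smooth the simulator is. With a correctly specified correlation function, the budget shares have an explicit limit law, yet they almost surely approach every possible allocation infinitely often.

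## 1 Introduction

Many simulators can be run at several resolutions. Since the work of Kennedy and O'Hagan [2], it has been common to emulate the finest version by combining many cheap runs with a few expensive ones. The best division of the budget depends on the size and regularity of the differences between levels, which are rarely known beforehand.

Ehara and Guillas [1] proposed to learn this division during the experiment. Their multilevel adaptive sequential design of computer experiments (MLASCE) fits one GP to each difference. It scores each level by the last increase in the squared reproducing kernel Hilbert space (RKHS) norm of the interpolant. The level with the highest score is run next, at a point chosen by the mutual information criterion MICE [3].

The available theory takes the numbers of runs as given. The convergence theorem in [1] assumes a dense design at every level. The complexity theorems of Sung et al. [4], Chen and Tuo [5] and Salatovic et al. [6] concern sample sizes computed from known rates or norms. At a single level, kriging with the wrong smoothness was analysed in [9], and the growth of the RKHS norm in [7, 8]. In particular, overstating the smoothness does not harm the rate of convergence on quasi-uniform designs. To our knowledge, the allocation that the scores actually generate has not been studied.

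We give three results about it.

1. Theorem 1 determines when MLASCE converges. Overstated smoothness, harmless at a single level, destroys convergence exactly when the excess is greater than $d$. This holds even if the variance and length scale are refitted by maximum likelihood, over a compact set, after every run.
2. Theorem 2 gives the orders of the numbers of runs, of the typical error and of the mean squared error.
3. Theorem 3 gives the law of the allocation when the correlation function is correct. With the tuning recommended in [1] and consistent variance estimates, the proportions of runs are asymptotically uniform on the simplex, whatever the costs and the sizes of the increments.

The common mechanism is that a score is a single squared residual, and it is refreshed only when its level is run. One accidentally small residual therefore suspends a level until every other level has produced a smaller one.

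For independent, identically distributed scores, the selection rule is the extremal case of Barabási's priority list [10]. Its waiting times, and its link with invasion percolation, were studied in [11, 12]. The elementary count in Theorem 3(i) may be known in that setting, although we have not found it. The use of running minima is familiar from index policies [13]. Here the scores are in general dependent and have drifting scales, and we must control their smallest values under adaptive designs and estimated hyperparameters.

Section 2 describes the model and the algorithm. Section 3 contains the convergence and error analysis. Section 4 treats the special case of a correct correlation function, and Section 5 gives examples. The approximation estimates and the analysis of full refitting are in the appendices.

## 2 Gaussian process emulation: background and multilevel context

### 2.1 Incremental decomposition and sequential design

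Let $\mathbb D\subset\mathbb R^d$ be compact and convex with nonempty interior. The target is $y_L=\sum_{l=1}^L\delta_l$, with $L\ge2$, and a run of $\delta_l$ costs $t_l>0$. As in [1, Section 4], the increments are independent centred GPs. We assume continuous paths and strictly positive definite covariances. The level index is dropped when only one level is involved.

Each level has a sequence of distinct inputs $x_1,x_2,\ldots$, and $X_k=\{x_1,\ldots,x_k\}$. Let $\mathcal F_k$ be generated by the first $k$ outputs of that level and by its own independent random seed. We require $x_k$ to be $\mathcal F_{k-1}$-measurable, which covers MICE. These sequences are defined whether or not the runs are ever paid for, and they are independent across levels.

Let $m_k^0$ and $P_k^0$ be the conditional mean and standard deviation of $\delta$ given $\mathcal F_k$, under the true covariance. The innovations
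$$z_k=\frac{\delta(x_k)-m^0_{k-1}(x_k)}{P^0_{k-1}(x_k)}$$
are standard normal, and $z_k$ is independent of $\mathcal F_{k-1}$.

The emulator uses a working kernel $\sigma^2R_\lambda$, where $R_\lambda$ is a correlation function with RKHS norm $\|\cdot\|_\lambda$. Write $m_{k,\lambda}$ for the interpolant on $X_k$, with $m_{0,\lambda}=0$, and $P_{k,\lambda}$ for the power function. Successive interpolants are nested orthogonal projections, so
$$S_k(\lambda):=\|m_{k,\lambda}\|_\lambda^2=\sum_{i\le k}\xi_i(\lambda)^2,\qquad \xi_k(\lambda)=\frac{\delta(x_k)-m_{k-1,\lambda}(x_k)}{P_{k-1,\lambda}(x_k)}.\tag{1}$$

### 2.2 The score and the algorithm

Let $\hat\lambda_k$ be any $\mathcal F_k$-measurable length scale in a compact interval $\Lambda=[\lambda_-,\lambda_+]\subset(0,\infty)$, and put $\xi_k=\xi_k(\hat\lambda_{k-1})$. Let $\hat\sigma_k^2$ be the point of a set $\Sigma$ closest to $S_k(\hat\lambda_{k-1})/k$. This is the maximum likelihood estimate over $\Sigma$. We consider two cases, and the same case applies at all levels.

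- **Bounded case:** $\Sigma=[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$. Compactness is the assumption of [1, Section 3.4]. A fixed variance is included.
- **Unrestricted case:** $\Sigma=(0,\infty)$.

The MLASCE score is the last increment of the squared norm, multiplied by $w=a/t$, where $a>0$ is a tuning parameter. By (1), its square root is
$$g_k=\sqrt w\,|\xi_k|/\hat\sigma_k .\tag{2}$$
We call $g_k$ the score as well. The choice recommended in [1] is $w=1$.

Both norms in the increment use the same kernel. If each used its own unrestricted variance estimate, the squared norms would be $k$ and $k-1$, and the score would carry no information. Theorem 1 also treats *full refitting*, in which the length scale and the variance in (2) jointly maximise the likelihood of all $k$ outputs over $\Lambda\times\Sigma$.

The algorithm starts from the counts $N=(1,\ldots,1)$. It repeatedly selects the level with the largest $g_{l,N_l}$ and increases $N_l$ by one. Ties are broken in a fixed order. With budget $T$, it stops at the first selection that it cannot afford, with counts $N(T)$. We omit the bounded number of cheap runs on which [1] spends the remainder, and we use no nugget in the interpolants.

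The resulting emulator $\hat y_T$ is the sum over levels of $\hat m_{l,N_l}$, where $\hat m_k=m_{k,\hat\lambda_k}$. Let $\mathcal E(T)$ be the conditional expectation of $\|y_L-\hat y_T\|_{L^2}^2$ given the collected data, and let $\mathcal R(T)=\mathbb E\,\mathcal E(T)$. Every decision depends only on data already seen. Hence
$$\mathcal E(T)=\sum_l\|P^0_{l,N_l}\|_{L^2}^2+\Big\|\sum_l(m^0_{l,N_l}-\hat m_{l,N_l})\Big\|_{L^2}^2 .\tag{3}$$
Throughout, the conditional distribution of a future score is governed by
$$\xi_k=\mu_k+v_kz_k,\qquad v_k=\frac{P^0_{k-1}(x_k)}{P_{k-1,\hat\lambda_{k-1}}(x_k)}>0,\tag{4}$$
where $\mu_k$ and $v_k$ are $\mathcal F_{k-1}$-measurable. In particular, all scores are positive almost surely.

Below, $c$ and $C$ are positive deterministic constants that do not depend on $k$, $u$ or $T$. We write $Y_T\asymp_P b_T$ if $Y_T/b_T$ and its reciprocal are bounded in probability as $T\to\infty$.

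### 2.3 Reproducing kernel Hilbert spaces and choice of kernels

In Section 3 the true covariance of $\delta_l$ is Matérn with smoothness $\nu_{0,l}$, and with arbitrary variance and length scale. The working correlation is Matérn with smoothness $\nu_l$. Its spectral density is a constant multiple of
$$\lambda^{-2\nu}(2\nu/\lambda^2+|\omega|^2)^{-\nu-d/2}.\tag{5}$$
Its RKHS is $H^s(\mathbb D)$ with $s=\nu+d/2$, and the norms are equivalent uniformly in $\lambda\in\Lambda$ [16, Chapter 10]. We put
$$s_0=\nu_0+d/2,\qquad \kappa=(\nu_0-\nu)/d .$$

**Condition 1.** At every level, the fill distance of $X_k$ is at most $Ck^{-1/d}$, and its points are at least $ck^{-1/d}$ apart.

Quasi-uniformity is also assumed in [1, Theorem 3]. It holds for any acquisition rule that is required to place each new point at least a fixed fraction of the fill distance away from the existing points; see [14, 15] for such stabilised rules.

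Under Condition 1 we use two standard facts.

- **Sampling inequality** ([17, Theorem 4.1], with interpolation of norms). If $p>d/2$ and $f\in H^p(\mathbb D)$ vanishes on $X_k$, then for $0\le q\le p$,
$$\|f\|_{H^q}\le Ck^{-(p-q)/d}\|f\|_{H^p},\qquad \|f\|_\infty\le Ck^{1/2-p/d}\|f\|_{H^p}.\tag{6}$$
- **Smooth interpolants** ([18, Theorem 3.4], with Bernstein's inequality). If $p\ge q>d/2$ and $f\in H^q(\mathbb D)$, there is an $\tilde f$ equal to $f$ on $X_k$ such that
$$\|\tilde f\|_{H^q}\le C\|f\|_{H^q},\qquad \|\tilde f\|_{H^p}\le Ck^{(p-q)/d}\|f\|_{H^q}.\tag{7}$$

## 3 Convergence and usage of computational resources

### 3.1 Convergence and the choice of smoothness parameter

**Theorem 1.** *Assume the Matérn model and Condition 1.*

*(i) Consider the unrestricted case, or the bounded case with $\nu_l\le\nu_{0,l}+d$ for every $l$. Then almost surely $N_l(T)\to\infty$ for every $l$, and $\|y_L-\hat y_T\|_{L^2}\to0$.*

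*(ii) Consider the bounded case with $\nu_l>\nu_{0,l}+d$ for some $l$. Then almost surely one such level receives all but finitely many runs, and $\|y_L-\hat y_T\|_{L^2}$ converges to a positive limit.*

*(iii) In the bounded case, both statements remain true under full refitting.*

We prepare four lemmas. The first is deterministic and describes the order of the runs. Define
$$\tau_l(u)=\min\{k:g_{l,k}\le u\}\in\mathbb N\cup\{\infty\},\qquad M_{l,k}=\min_{i\le k}g_{l,i}.$$

**Lemma 1.** *(a) At no stage are there levels $l,j$ with $N_l>\tau_l(u)$ and $N_j<\tau_j(u)$.*

*(b) If $\sum_lt_l\tau_l(u)>T$, then $N_l(T)\le\tau_l(u)$ for every $l$.*

*(c) Fix a vector of counts $\mathbf n$ and a level $l$. Suppose that $M=M_{l,n_l}$ differs from every score of the other levels. With unlimited budget, the algorithm reaches $\mathbf n$ and selects $l$ there if and only if $n_j=\tau_j(M)$ for every $j\ne l$.*

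*Proof.* Consider the first step that moves some level beyond its $\tau_l(u)$. The selected score is at most $u$, so all current scores are at most $u$. No level has yet passed its threshold, so the state is exactly $(\tau_1(u),\ldots,\tau_L(u))$. This proves (a).

In (b), some level has $N_j(T)<\tau_j(u)$, and (a) applies.

For (c), note that while $N_l\le n_l$ the score of level $l$ is at least $M$. During this time no other level $j$ can move beyond $\tau_j(M)$. When $l$ is selected with score $M$, every other level must have reached $\tau_j(M)$. This proves necessity. Conversely, if these thresholds are finite, the other levels can take only finitely many runs while $N_l\le n_l$. Level $l$ is therefore eventually selected at count $n_l$, and the state is then $\mathbf n$. ∎

The next lemma is a pathwise version, valid for adaptive designs, of bounds of the type in [7, 8, 9]. Suppose $\kappa<1/2$, fix $0<\epsilon<\min(1,1-2\kappa)$, and set
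$$W_k^2=k^{-\epsilon}\sum_{i\le k}i^{\epsilon-1}z_i^2,\qquad W=\sup_kW_k .$$
Since $\mathbb E\,e^{xz_i^2/4}\le e^{x/2}$ for $0\le x\le1$, and $\sum_{i\le k}i^{\epsilon-1}\le k^\epsilon/\epsilon$, Markov's inequality gives
$$\mathbb P(W_k^2>x)\le e^{-k^\epsilon x/8}\qquad(x\ge4/\epsilon).\tag{8}$$
Thus $W$ has moments of all orders.

**Lemma 2.** *We have $v_k\asymp k^{-\kappa}$ and $\|P_k^0\|_{L^2}^2\asymp k^{-2\nu_0/d}$. If $\kappa<1/2$, then for all $\lambda\in\Lambda$,*
$$S_k(\lambda)\le CW_k^2k^{1-2\kappa},\qquad \|m_{k,\lambda}-m_k^0\|_{L^2}\le CW_kk^{-\nu/d-\kappa}.\tag{9}$$
*If $\kappa\ge1/2$, then (9) holds with $\kappa$ replaced by any number in $(0,1/2)$.*

The third lemma allows the length scale to change arbitrarily from one run to the next.

**Lemma 3.** *For any distinct inputs and any outputs,*
$$\sum_{i\le k}\sup_{\lambda\in\Lambda}\xi_i(\lambda)^2\le C\inf_{\lambda\in\Lambda}S_k(\lambda).$$

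Lemmas 2 and 3 are proved in Appendix A. We use them to find how often small scores occur. Define
$$\beta=\begin{cases}1+\kappa&\text{in the bounded case},\\ 1&\text{in the unrestricted case.}\end{cases}$$

**Lemma 4.** *Suppose $\kappa<1/2$.*

*(a) For $u>0$, $\ \mathbb E[(1+W^2)\mathbf 1\{g_k\le u\}]\le Cuk^{\beta-1}$.*

*(b) For $0<u\le1$, $\ \mathbb P(g_2\le u)\ge cu$.*

*(c) If $\beta>0$ and $0<u\le1$, then $\mathbb P(M_n>u)\le C\exp(-c\min\{un^\beta,n^\epsilon\})$.*

*Moreover, without any upper restriction on $\kappa$:*

*(d) If $\beta\ge0$, then $\inf_kg_k=0$ almost surely.*

*Proof.* Put $V_k=1$ in the bounded case. In the unrestricted case put $V_k^2=S_{k-1}(\hat\lambda_{k-1})/k$, so that $\hat\sigma_k^2=V_k^2+\xi_k^2/k$. In both cases $V_k$ is $\mathcal F_{k-1}$-measurable, and
$$\{|\xi_k|\le cuV_k\}\subset\{g_k\le u\}\subset\{|\xi_k|\le CuV_k\}.\tag{10}$$
In the unrestricted case the second inclusion needs $u^2\le w/2$. For larger $u$, part (a) is trivial in that case.

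(a) Let $W'\le W$ be obtained from $W$ by replacing $z_k$ with zero. Then $W^2\le W'^2+z_k^2$. Condition on $\mathcal F_{k-1}$ and on $z_{k+1},z_{k+2},\ldots$. By (4) and (10), the event $g_k\le u$ confines the standard normal variable $z_k$ to an interval of length at most $CuV_kk^\kappa$. The function $(1+z^2)e^{-z^2/2}$ is bounded, so the expectation in (a) is at most
$$Cuk^\kappa\,\mathbb E[(1+W^2)V_k].$$
In the bounded case $V_k=1$. In the unrestricted case $V_k\le CWk^{-\kappa}$ by (9). This proves (a).

(b) With positive probability, $|\mu_2|$ and $1/V_2$ are both at most a constant. Apply (4) and (10) on that event.

(c) Fix an integer $K\ge1$. Call an index $k\in(2K,4K]$ *good* if
$$|\mu_k|\le C_1v_k\quad\text{and}\quad V_k\ge c_1K^{\beta-1}v_k .$$
Goodness is $\mathcal F_{k-1}$-measurable. We claim that, for suitable $C_1$ and $c_1$, there are at least $K$ good indices with probability at least $1-Ce^{-cK^\epsilon}$.

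On the event $W_{4K}^2\le4/\epsilon$, Lemmas 2 and 3 give
$$\sum_{2K<k\le4K}\mu_k^2\le2\sum_{k\le4K}\xi_k^2+2\sum_{2K<k\le4K}v_k^2z_k^2\le CK^{1-2\kappa}.$$
Since $v_k\asymp K^{-\kappa}$, the first requirement fails for at most $K$ of the $2K$ indices when $C_1$ is large.

The second requirement is automatic in the bounded case. In the unrestricted case, note that
$$\mathbb P(|\xi_i|\ge v_i/2\mid\mathcal F_{i-1})\ge\mathbb P(|z_i|\ge1/2)>0.6 .$$
By Azuma's inequality, $\sum_{K<i\le2K}\xi_i^2\ge cK^{1-2\kappa}$ except with probability $e^{-cK}$. Lemma 3 then gives $V_k\ge cK^{-\kappa}$ throughout $(2K,4K]$. Together with (8), this proves the claim.

At a good index, (4) and (10) give
$$\mathbb P(g_k\le u\mid\mathcal F_{k-1})\ge p_K:=c\min\{1,uK^{\beta-1}\},\tag{11}$$
where we may take $p_K\le1/2$. Let $G_k$ count the good indices in $(2K,k]$. Then
$$(1-p_K)^{-G_k}\,\mathbf 1\{g_i>u\text{ for all }2K<i\le k\}$$
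is a supermartingale. Hence $\mathbb P(M_{4K}>u,\ G_{4K}\ge K)\le e^{-Kp_K}$. Taking $K=\lfloor n/4\rfloor$ proves (c), the cases $n<4$ being trivial.

(d) First let $\kappa<1/2$. By the Borel–Cantelli lemma, the claim above holds almost surely for all large $K=2^j$. Each such block contributes at least $Kp_K\ge cu$ to the sum of the conditional probabilities in (11). That sum therefore diverges. Lévy's extension of the Borel–Cantelli lemma shows that $g_k\le u$ infinitely often.

Now let $\kappa\ge1/2$, and put $Q_k=\sum_{i\le k}\xi_i^2$. By Lemmas 2 and 3, almost surely $Q_k=O(k^\eta)$ for every $\eta>0$. In the bounded case this gives $\inf_k|\xi_k|=0$. In the unrestricted case, suppose that $\inf_kg_k>0$. Lemma 3 then gives $\xi_k^2\ge bQ_k/k$ for some random $b>0$. Thus $Q_k\ge(1+b/k)Q_{k-1}$, and $Q_k$ grows at least like $k^b$, a contradiction. ∎

*Proof of Theorem 1.* At each level, $m_k^0$ is an $L^2(\mathbb D)$-valued martingale that converges to $\delta$ in mean square, hence almost surely. By Lemma 2,
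$$\sup_{\lambda\in\Lambda}\|\delta-m_{k,\lambda}\|_{L^2}\to0\quad\text{almost surely}.\tag{12}$$

(i) Some level is run infinitely often, and by Lemma 4(d) it is selected with arbitrarily small scores. A level run only finitely often would keep a fixed positive score, which makes this impossible. Thus every $N_l(T)\to\infty$, and (12) applies.

(ii) Consider a level with $\kappa<-1$. By (4), $\mathbb P(|\xi_k|\le u)\le Cuk^\kappa$, which is summable for every $u$. Hence $|\xi_k|\to\infty$ almost surely. The scores of this level therefore tend to infinity and have a positive minimum. By Lemma 4(d), no level with $\kappa\ge-1$ can then be run infinitely often.

At a level with $\kappa<-1$, Lemma 3 gives $\inf_\lambda S_k(\lambda)/k\to\infty$. So eventually $g_k=\sqrt w|\xi_k|/\sigma_+$. Suppose that two such levels are both run infinitely often. Choose a time after which this formula holds for both, and consider the smallest remaining score of each level, counting its current score. When one level is selected at its minimum, that minimum is at least the current score of the other level, hence at least the other minimum. By symmetry the two minima are equal. This has probability zero, because the variables $\xi_{l,k}$ have densities and different levels are independent.

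Thus exactly one level $i$ is run infinitely often, and the others stop at finite counts $n_j$. By (12), the error converges to
$$\Big\|\sum_{j\ne i}(\delta_j-\hat m_{j,n_j})\Big\|_{L^2}.$$
For each of the countably many values of $i$ and $(n_j)$, the function inside the norm is conditionally Gaussian with nonzero covariance. The limit is therefore positive almost surely.

Part (iii) is proved in Appendix B. ∎

### 3.2 Error analysis

Restoring the level index, put
$$\beta_*=\min_l\beta_l,\qquad r_l=2\nu_{0,l}/d,\qquad \phi=\min_l r_l/\beta_l .$$
By (3) and Lemma 2, when every $\kappa_l<1/2$,
$$c\sum_lN_l^{-r_l}\le\mathcal E(T)\le C\sum_l(1+W_l^2)N_l^{-r_l}.\tag{13}$$
The best possible order of the error is therefore $T^{-\min_lr_l}$, and any split of the budget in fixed positive proportions attains it.

**Theorem 2.** *Assume the Matérn model and Condition 1, with the score (2). Suppose that $\nu_{0,l}<\nu_l+d/2$ and $\beta_l>0$ for every $l$. Then*
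$$N_l(T)\asymp_PT^{\beta_*/\beta_l},\qquad \mathcal E(T)\asymp_PT^{-\beta_*\phi}.$$
*If $\phi\ne1$, then*
$$\mathcal R(T)\asymp T^{-\beta_*\min\{1,\phi\}}.$$
*If $\phi=1$, then $cT^{-\beta_*}\le\mathcal R(T)\le CT^{-\beta_*}\log T$ for large $T$.*

*Proof.* We first show that at every level
$$\mathbb E M_n\le Cn^{-\beta}.\tag{14}$$
Integrating Lemma 4(c) over $0<u\le1$ bounds $\mathbb E\min\{M_n,1\}$ by $Cn^{-\beta}$. Since $M_n\le g_1$ and $\mathbb Eg_1^2<\infty$, the remaining part is at most $C\,\mathbb P(M_n>1)^{1/2}$. This decays faster than any power of $n$.

*Lower bounds on the numbers of runs.* Let $n=\lfloor T/(2\sum_jt_j)\rfloor$. For large $T$, more than half of the budget is spent, so some level $j$ has $N_j>n$. Fix $l$, and set
$$U=\max_{j\ne l}M_{j,n},\qquad K=\lfloor n^{\beta_*/\beta_l}\rfloor\le n .$$
If $N_j>n$ for some $j\neq l$, Lemma 1(a) with $u=M_{j,n}$ gives $N_l\ge\tau_l(U)$. Otherwise $N_l>n$. In either case,
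$$N_l\ge\min\{K,\tau_l(U)\}.$$
The variable $U$ is independent of level $l$, and $\mathbb EU\le CT^{-\beta_*}$ by (14). Conditioning on $U$ and applying Lemma 4(a), we obtain
$$\mathbb P(N_l\le k)\le CT^{-\beta_*}k^{\beta_l}\qquad(k<K),\tag{15}$$
and
$$\mathbb E[(1+W_l^2)N_l^{-r_l}]\le CK^{-r_l}+CT^{-\beta_*}\sum_{k\le K}k^{\beta_l-1-r_l}.\tag{16}$$
By (15), $T^{\beta_*/\beta_l}/N_l$ is bounded in probability. The right side of (16) has order

- $T^{-\beta_*r_l/\beta_l}$ if $r_l<\beta_l$;
- $T^{-\beta_*}\log T$ if $r_l=\beta_l$;
- $T^{-\beta_*}$ if $r_l>\beta_l$.

With (13), this proves the upper bounds on $\mathcal R(T)$.

*Upper bounds on the numbers of runs.* Choose $j$ with $\beta_j=\beta_*$. For $0<\eta\le1$ put $u=\eta T^{-\beta_*}$, and let $F$ be the event $\tau_j(u)>T/t_j$. Lemma 4(a) gives $\mathbb P(F)\ge1-C\eta$. On $F$, Lemma 1(b) gives $N_l\le\tau_l(u)$ for every $l$. By Lemma 4(c), for fixed $A\ge1$,
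$$\mathbb P\big(N_l>AT^{\beta_*/\beta_l}\big)\le C\eta+C\exp(-c\eta A^{\beta_l})+o(1).$$
Taking $\eta$ small and then $A$ large proves $N_l\asymp_PT^{\beta_*/\beta_l}$. Now (13) gives $\mathcal E(T)\asymp_PT^{-\beta_*\phi}$, and hence $\mathcal R(T)\ge cT^{-\beta_*\phi}$.

Finally, fix $\eta$ so that $\mathbb P(F)\ge1/2$, and take any $l\ne j$. The events $F$ and $\{g_{l,2}\le u\}$ are independent, and together they force $N_l\le2$. By Lemma 4(b) and (13), $\mathcal R(T)\ge cT^{-\beta_*}$. ∎

**Remark 1 (Monte Carlo rate).** We have $\beta_l=1$ at every level in the unrestricted case, and also when every smoothness parameter is correct. The typical error then has the optimal order. However, if every $\nu_{0,l}>d/2$, then $\mathcal R(T)\asymp1/T$. Additional smoothness brings no improvement in mean square, because a level is left with at most two runs with probability of order $1/T$.

**Remark 2 (a common smoothness parameter).** Consider the bounded case of Theorem 2, with one working value $\nu$ and true values that are not all equal. Then
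$$\frac{r_l}{\beta_l}=\frac{2\nu_{0,l}}{d+\nu_{0,l}-\nu}.$$
This is nondecreasing in $\nu_{0,l}$ if $\nu\le d$, and strictly decreasing if $\nu>d$. Hence the typical error has the optimal order if and only if $\nu\le d$. When $\nu>d$, the *smoothest* increment dominates the error, because it receives too few runs.

## 4 The special case of a correct correlation function: the law of the allocation

We now drop the Matérn assumption and Condition 1. Suppose that $\delta_l$ has covariance $\sigma_{0,l}^2R_l$, and that the working correlation is $R_l$. Both $R_l$ and the rule for placing points are arbitrary. Let $\bar\sigma_l^2$ be the point of $\Sigma_l$ closest to $\sigma_{0,l}^2$, and put
$$\rho_l=\sqrt{w_l}\,\frac{\sigma_{0,l}}{\bar\sigma_l},\qquad p_l(T)=\frac{t_lN_l(T)}{\sum_jt_jN_j(T)}.$$
Thus $p(T)$ is the vector of budget shares.

**Theorem 3.** *(i) Suppose that $w_l=1$ and $\Sigma_l=\{\sigma_{0,l}^2\}$ for every $l$. After $n\ge L$ runs in total, $(N_1,\ldots,N_L)$ is uniformly distributed over the $\binom{n-1}{L-1}$ vectors of positive integers with sum $n$. The mean squared error at that stage is at least*
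$$\frac{L-1}{n-1}\sum_l\mathbb E\|P^0_{l,1}\|_{L^2}^2 .$$

*(ii) In general, with $E_1,\ldots,E_L$ independent standard exponential variables,*
$$p(T)\ \xrightarrow{\ d\ }\ \frac{(t_1\rho_1E_1,\ldots,t_L\rho_LE_L)}{\sum_jt_j\rho_jE_j}\qquad(T\to\infty).$$
*Almost surely, every point of the simplex is a limit point of $p(T)$.*

*Proof.* (i) Here $g_{l,k}=|z_{l,k}|$, so the scores are independent with a common continuous law. Fix $\mathbf n$ with sum $n$, and consider the $n$ scores $g_{j,k}$ with $k\le n_j$. By Lemma 1(c), the algorithm reaches $\mathbf n$ and selects $l$ exactly when two things happen:

- the scores $g_{j,n_j}$, $j\ne l$, are the $L-1$ smallest;
- the next smallest belongs to level $l$.

This has probability
$$\binom n{L-1}^{-1}\frac{n_l}{n-L+1}.$$
Summing over $l$ gives $\binom{n-1}{L-1}^{-1}$. In particular, $\mathbb P(N_l=1)=(L-1)/(n-1)$. The first design point is independent of the innovations, so the decomposition (3) gives the error bound.

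(ii) Since $\xi_k=\sigma_0z_k$, the strong law gives $\hat\sigma_k\to\bar\sigma$ almost surely. Thus $g_{l,k}/g'_{l,k}\to1$, where $g'_{l,k}=\rho_l|z_{l,k}|$. The variables $g'_{l,k}$ are independent, and
$$\mathbb P(g'_{l,k}\le u)\sim\alpha_lt_lu\quad(u\to0),\qquad \alpha_l=\frac{\sqrt{2/\pi}}{t_l\rho_l}.$$
The claimed limit has density
$$f(p)=\frac{(L-1)!\prod_j\alpha_j}{(\alpha\cdot p)^L}$$
with respect to any $L-1$ of the coordinates.

Fix $\eta\in(0,1)$ and a nonempty open set $O$ whose closure lies in the interior of the simplex. For a pair $(\mathbf n,l)$ put $M=\min_{k\le n_l}g'_{l,k}$. Let $A(\mathbf n,l)$ be the event that, for every $j\ne l$,
$$g'_{j,n_j}<(1-\eta)M,\qquad g'_{j,k}>(1+\eta)M\quad\text{for all }k<n_j .$$
Call the pair *terminal* if $\sum_jt_jn_j\le T<\sum_jt_jn_j+t_l$. Let $A_T$ be the union of the events $A(\mathbf n,l)$ over terminal pairs whose budget shares lie in $O$. By Lemma 1(c), applied to the scores $g'$, this union is disjoint.

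Almost surely, $M\to0$ uniformly over these pairs. Also, whenever $g_{j,k}$ or $g'_{j,k}$ is sufficiently small, the index $k$ is large and their ratio lies strictly between $(1+\eta)^{-1/2}$ and $(1+\eta)^{1/2}$. For large $T$, the margins in $A(\mathbf n,l)$ therefore ensure that the condition of Lemma 1(c) holds for the actual scores. Consequently, almost surely,
$$A_T\ \text{ implies }\ p(T)\in O\qquad\text{for all large }T.\tag{17}$$

Suppose $t_jn_j/T\to p_j$ for every $j$. Then $TM$ converges in law to an exponential variable with rate $\alpha_lp_l$. Conditioning on $M$ and using Fatou's lemma,
$$\begin{aligned}\liminf T^{L-1}\mathbb P(A(\mathbf n,l))&\ge(1-\eta)^{L-1}\prod_{j\ne l}(\alpha_jt_j)\int_0^\infty v^{L-1}\alpha_lp_l\,e^{-(1+\eta)v\,\alpha\cdot p}\,dv\\&=\theta\,p_lf(p)\prod_{j\ne l}t_j ,\end{aligned}$$
where $\theta=(1-\eta)^{L-1}(1+\eta)^{-L}$.

For fixed $l$, the terminal pairs are indexed by $(n_j)_{j\ne l}$. Each corresponds to a cell of volume $T^{1-L}\prod_{j\ne l}t_j$ in the coordinates $(p_j)_{j\ne l}$. Summing over cells and then over $l$, another use of Fatou's lemma gives
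$$\liminf_{T\to\infty}\mathbb P(A_T)\ge\theta\int_Of(p)\,dp>0.\tag{18}$$
By (17), and letting $\eta\to0$, we get $\liminf\mathbb P(p(T)\in O)\ge\int_Of$. The portmanteau theorem gives the limit law.

Finally, consider the event that $A_T$ occurs for infinitely many integers $T$. It has positive probability by (18). Since $M\to0$, it is unaffected by changing finitely many of the $g'_{l,k}$ to other positive values. By Kolmogorov's zero–one law it has probability one. Applying (17) to a countable base of sets $O$ completes the proof. ∎

**Remark 3.** The choice $w_l=1$ is motivated in [1] by the expectation that small increments will have small scores. This effect disappears when the variances are estimated consistently. Then $\rho_l=1$, and the proportions $N_l/\sum_jN_j$ are asymptotically uniform on the simplex. In the limit, the most expensive level has the most runs with probability $1/L$, however small its increment is. Other weights change the limit law, but none makes the shares converge.

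## 5 Examples

Take $d=1$, two levels and the Matérn $5/2$ working kernel, which is the main choice in [1]. Let $\nu_{0,1}=5/2$ and vary the true smoothness of the second increment. The orders below follow from Theorems 1 and 2. The columns for $N_1$ and $\mathcal E$ are orders in probability.

| $\nu_{0,2}$ | Variance estimate | $N_1(T)$ | $\mathcal E(T)$ | $\mathcal R(T)$ | $\mathcal R(T)$ for an equal split |
|---|---|---|---|---|---|
| $5/2$ | either case | $T$ | $T^{-5}$ | $T^{-1}$ | $T^{-5}$ |
| $7/4$ | unrestricted | $T$ | $T^{-7/2}$ | $T^{-1}$ | $T^{-7/2}$ |
| $7/4$ | bounded | $T^{1/4}$ | $T^{-5/4}$ | $T^{-1/4}$ | $T^{-7/2}$ |
| $1$ | bounded | stays finite | does not tend to $0$ | does not tend to $0$ | $T^{-2}$ |

In the last two rows the first level has the correct smoothness. It is nevertheless the level that is deprived of runs, and it determines the error.

## 6 Conclusions

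We have analysed the allocation generated by the MLASCE score. With hyperparameters in a compact set, the emulator converges exactly when no smoothness parameter is overstated by more than the input dimension. An unrestricted variance estimate restores convergence, but for smooth increments in the range of Theorem 2 the mean squared error still has the Monte Carlo rate. With a correct correlation function the allocation remains random at every scale of the budget.

These results support the advice in [1] to choose small smoothness parameters, and they give it a precise threshold. They also suggest a simple safeguard. By (13), reserving a fixed fraction of the budget for each level restores the optimal order of the error.

Apart from Theorem 3(i), the results are asymptotic, and they do not contradict the gains at small budgets reported in [1]. A generous upper bound $\sigma_+^2$ postpones the failure in Theorem 1(ii), since the two cases give the same scores while the bounds are inactive. We have assumed Condition 1 rather than proved it for unconstrained MICE. The rates under full refitting, and the rates when $\nu_{0,l}\ge\nu_l+d/2$, remain open.

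## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The power function satisfies
$$P_{k,\lambda}(x)=\sup\{|f(x)|:\ \|f\|_\lambda\le1,\ f|_{X_k}=0\}.$$
By (6), it is at most $Ck^{-\nu/d}$. A smooth bump of height one and radius $h\le\operatorname{diam}\mathbb D$ has $H^s$ norm at most $Ch^{-\nu}$. Hence $P_{k,\lambda}(x)\ge c\operatorname{dist}(x,X_k)^\nu$. The same bounds hold for $P_k^0$, with $\nu_0$ in place of $\nu$.

The distance from $x_{k+1}$ to $X_k$ is at least $ck^{-1/d}$. For small $c$, the same is true of all points in a subset of $\mathbb D$ with at least half its volume. This proves the first two assertions.

Applying (1) to the true covariance gives, for $j\le k$,
$$\|m_j^0\|_{H^{s_0}}^2\le C\sum_{i\le j}z_i^2\le Cj^{1-\epsilon}k^\epsilon W_k^2.\tag{19}$$
We construct a function $\tilde f$ that agrees with the data on $X_k$ and satisfies
$$\|\tilde f\|_{H^s}\le CW_kk^{1/2-\kappa},\qquad \|\tilde f-m_k^0\|_{L^2}\le CW_kk^{-\nu/d-\kappa}.\tag{20}$$

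If $\kappa\le0$, apply (7) to $m_k^0$ with $p=s$ and $q=s_0$. The first bound follows from (19). The second follows from (6), applied in $H^{s_0}$ to $\tilde f-m_k^0$.

If $0<\kappa<1/2$, take $\tilde f=m_k^0$ and write
$$m_k^0=m_1^0+\sum_{j\ge0:\,2^j<k}\big(m^0_{\min(2^{j+1},k)}-m^0_{2^j}\big).$$
The $j$th difference vanishes on $X_{2^j}$. By (6) and (19), its $H^s$ norm is at most
$$C\,2^{-j\kappa}\,2^{j(1-\epsilon)/2}\,k^{\epsilon/2}W_k .$$
Since $(1-\epsilon)/2>\kappa$, summing gives (20). If $\kappa\ge1/2$, the same calculation applies with any smaller positive value below $1/2$ in place of $\kappa$.

Finally, $m_{k,\lambda}$ is the orthogonal projection of $\tilde f$ in the working RKHS. Hence $S_k(\lambda)\le C\|\tilde f\|_{H^s}^2$. By (6),
$$\|\tilde f-m_{k,\lambda}\|_{L^2}\le Ck^{-\nu/d-1/2}\|\tilde f\|_{H^s}.$$
Together with (20), this proves (9). ∎

*Proof of Lemma 3.* We use two published results.

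- The singular values of the embedding $H^{s+1}(\mathbb D)\to H^s(\mathbb D)$ are $O(j^{-1/d})$ [20, Section 3.3].
- For $1<p<\infty$, taking the lower triangular part of a matrix is bounded in the Schatten $p$-norm, with a constant independent of the size of the matrix (Macaev's theorem [19, Chapter III]).

Differentiating (5) gives
$$\partial_\lambda R_\lambda=-\frac{2\nu}\lambda R_\lambda+\tilde R_\lambda,$$
where $\tilde R_\lambda$ is a positive multiple of a Matérn kernel of smoothness $\nu+1$. Its RKHS is $H^{s+1}(\mathbb D)$, with uniformly equivalent norms.

Let $R_\lambda(X_k,X_k)=\Gamma\Gamma^\top$ be the Cholesky factorisation. The vector $\boldsymbol\xi=(\xi_i(\lambda))_{i\le k}$ equals $\Gamma^{-1}\delta(X_k)$. Put
$$B=\Gamma^{-1}\tilde R_\lambda(X_k,X_k)\Gamma^{-\top}.$$
Then $B=JJ^*$, where $Jf=\Gamma^{-1}f(X_k)$ acts on the RKHS of $\tilde R_\lambda$. The Euclidean norm $|Jf|$ is the working norm of the interpolant of $f$, so $|Jf|\le\|f\|_\lambda$. Thus $J$ is the embedding above followed by a uniformly bounded map. The eigenvalues of $B$ are therefore $O(j^{-2/d})$. Its Schatten $(d+1)$-norm is bounded uniformly in $k$, $X_k$ and $\lambda$.

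Differentiating the factorisation gives
$$\Gamma^{-1}\partial_\lambda\Gamma=-\frac\nu\lambda I+\Delta(B),$$
where $\Delta$ keeps the strictly lower triangle and half of the diagonal. By Macaev's theorem, this matrix has uniformly bounded operator norm. Since $\partial_\lambda\boldsymbol\xi=-\Gamma^{-1}(\partial_\lambda\Gamma)\boldsymbol\xi$, we obtain
$$|\partial_\lambda\boldsymbol\xi|\le C|\boldsymbol\xi| .$$
By Grönwall's inequality, the values of $S_k=|\boldsymbol\xi|^2$ on $\Lambda$ are uniformly comparable. For any $\lambda'\in\Lambda$,
$$\sum_{i\le k}\sup_\lambda\xi_i(\lambda)^2\le S_k(\lambda')+2\int_\Lambda|\boldsymbol\xi|\,|\partial_\lambda\boldsymbol\xi|\,d\lambda\le CS_k(\lambda').\qquad∎$$

## Appendix B. Proof of Theorem 1(iii)

Let $(\tilde\lambda_k,\tilde\sigma_k^2)$ be a measurable minimiser over $\Lambda\times\Sigma$ of
$$\ell_k(\lambda,\sigma^2)=D_k(\lambda)+k\log\sigma^2+S_k(\lambda)/\sigma^2,\qquad D_k(\lambda)=\log\det R_\lambda(X_k,X_k).$$
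The score is now $\tilde g_k=\sqrt w\,|\xi_k(\tilde\lambda_k)|/\tilde\sigma_k$. Formula (4) no longer applies directly, because $\tilde\lambda_k$ depends on the newest output. The proof of Theorem 1(i)–(ii) goes through once we establish the following three almost sure properties.

**1. Every score is positive.** For $k=1$ this is clear. Suppose $k\ge2$ and $\xi_k(\tilde\lambda_k)=0$. Then $S_k$ and $S_{k-1}$ have the same value and the same derivative at $\tilde\lambda_k$. Hence $\tilde\lambda_k$ is an endpoint of $\Lambda$, or a critical point of one of
$$D_k+S_{k-1}/\sigma_-^2,\qquad D_k+S_{k-1}/\sigma_+^2,\qquad D_k+k\log S_{k-1}.\tag{21}$$
These functions are $\mathcal F_{k-1}$-measurable and real analytic on $(0,\infty)$. If none is constant, there are finitely many candidates for $\tilde\lambda_k$, all known before the $k$th output. At each of them, $\xi_k(\lambda)=0$ has conditional probability zero.

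It remains to exclude constant functions in (21). For $k=2$, $S_1$ is constant and $D_2$ is not. For $k\ge3$, let $y$ be the vector of the first $k-1$ outputs. Let $\varrho$ and $\varrho'$ be the correlations of a closest pair in $X_{k-1}$ and in $X_k$, respectively. As $\lambda\to0$,
$$D_k=-(n'+o(1))\varrho'^2,\qquad S_{k-1}=|y|^2-2(A+o(1))\varrho .$$
Here $n'$ is the number of closest pairs in $X_k$, and $A=\sum y_iy_j$ is summed over the closest pairs in $X_{k-1}$.

The vector $y$ has a density, and there are finitely many possible sets of pairs. So, almost surely, the three numbers
$$-\frac{2A}{n'\sigma_-^2},\qquad-\frac{2A}{n'\sigma_+^2},\qquad-\frac{2kA}{n'|y|^2}$$
are all different from $0$ and $1$. If a function in (21) were constant, $\varrho'^2/\varrho$ would converge to one of these numbers.

At scaled distance $x\to\infty$, the Matérn correlation is asymptotic to a constant times $x^{\nu-1/2}e^{-\sqrt{2\nu}\,x}$, and it equals $e^{-x}$ when $\nu=1/2$. Hence $\varrho'^2/\varrho$ tends to $0$, $1$ or $\infty$. This is a contradiction.

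**2. If $\kappa\ge-1$, then $\inf_k\tilde g_k=0$.** The function $\ell_k-\xi_k(\lambda)^2/\sigma^2$ is $\mathcal F_{k-1}$-measurable. Let $(\lambda_k^*,\sigma_k^{*2})$ be a measurable minimiser of it. Comparing the two minimisation problems gives
$$\xi_k(\tilde\lambda_k)^2/\tilde\sigma_k^2\le\xi_k(\lambda_k^*)^2/\sigma_k^{*2}.$$
Now apply Lemma 4(d) with $\hat\lambda_{k-1}=\lambda_k^*$.

**3. If $\kappa<-1$, then eventually $(\tilde\lambda_k,\tilde\sigma_k)=(\lambda_-,\sigma_+)$.** As in the proof of Theorem 1(ii), $|\xi_k(\lambda_-)|\to\infty$. Hence $\inf_\lambda S_k(\lambda)/k\to\infty$, and eventually $\tilde\sigma_k=\sigma_+$. In the notation of Appendix A,
$$\partial_\lambda\ell_k=\operatorname{tr}B-\frac{2\nu k}\lambda+\frac1{\sigma^2}\Big(\frac{2\nu}\lambda S_k-\boldsymbol\xi^\top B\boldsymbol\xi\Big).$$
Since $\operatorname{tr}B\ge0$, it suffices to show that $\boldsymbol\xi^\top B\boldsymbol\xi=o(S_k)$ uniformly in $\lambda$. The derivative is then positive on $\Lambda$ for all large $k$.

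We have
$$\boldsymbol\xi^\top B\boldsymbol\xi=|J^*\boldsymbol\xi|^2=\sup_f\langle m_{k,\lambda},f\rangle_\lambda^2,$$
where $f$ ranges over the unit ball of the RKHS of $\tilde R_\lambda$. These balls lie in one compact subset $\mathcal K$ of $H^s(\mathbb D)$. Let $I_{j,\lambda}$ denote interpolation on $X_j$. For $j<k$ and $f\in\mathcal K$,
$$|\langle m_{k,\lambda},f\rangle_\lambda|\le C\sqrt{S_j(\lambda)}+\sqrt{S_k(\lambda)}\,\|f-I_{j,\lambda}f\|_\lambda .$$
The last norm is continuous in $(f,\lambda)$. It decreases to zero as $j\to\infty$, because the design is dense. By Dini's theorem the convergence is uniform on $\mathcal K\times\Lambda$. Letting $k\to\infty$ and then $j\to\infty$ proves the required estimate.

Thus the scores at such a level eventually equal $\sqrt w\,|\xi_k(\lambda_-)|/\sigma_+$. These variables tend to infinity and have densities, as the proof of Theorem 1(ii) requires. ∎
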